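# Learning figures by fractals: a short proof of the learnability hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract** Sugiyama, Hirowatari, Tsuiki and Yamamoto determined how explanatory, consistent, reliable, refutable and effective learning compare when targets are compact sets, examples are dyadic cubes, and hypotheses are self-similar sets. We give a short, self-contained proof of their hierarchy in every dimension, including the position of the natural classes of self-similar sets within it. Two geometric observations replace the two intricate constructions of the original proof. First, finitely many explicit rational points decide whether a cube meets a self-similar set. Second, if self-similar sets with boundedly many generators converge to a set without isolated points, then one of them contains the limit.

**Keywords** Gold's learning model · Self-similar set · Hausdorff metric · Finite tell-tale set

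## 1 Introduction

A computer sees only finitely many digits of a real vector, so a training datum specifies a small cube rather than a point. Sugiyama et al (2013) built a theory of binary classification on this fact. The target is a *figure*, a nonempty compact subset of the unit cube, and a closed dyadic cube is labeled positive when it meets the target. As in the model of Gold (1967), a learner reads examples and keeps revising its guess. Each guess is a finite code for a self-similar set.

Their central result is a hierarchy of ten learning criteria, displayed in their Fig. 3 and established in their Sections 3–5. We restate it as Theorem 4.1. Their later sections, on dimensions and on Type-2 computability, are separate developments that we do not treat.

Two steps of the original proof are intricate. Closed cubes overlap, so consistency with an example is decided by an algorithm that inspects neighboring cubes and their boundaries. Learning from positive data with boundedly many generators is approached through a tree of partial hypotheses and the characterization theorem of Angluin (1980). Our simplifications are as follows:

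1. We replace the boundary algorithm and its verification by a one-line criterion (Lemma 3.1).
2. We replace the tree by a compactness argument (Lemma 4.6). A tell-tale set is then read off from the finitely many levels at which a competing hypothesis can first lose a positive example.
3. We obtain all four results on informants that hold for every class of self-similar sets from one learner. All separations come from four explicit classes, which work in every dimension.

No theorem of learning theory or fractal geometry is assumed.

Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 treats the exact criteria. Section 5 treats effective learning and completes the proof, and Section 6 concludes.

## 2 Related Work

The hierarchy originates in Sugiyama et al (2010), and its proofs appear in Sugiyama et al (2013); see also Sugiyama (2012, Chapter 2). We know of no independent proof. Statement numbers attributed to the 2013 paper refer to its authors' manuscript.

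Several of our ingredients are borrowed. Identification by enumeration is due to Gold (1967), locking sequences to Blum and Blum (1975), and learning from tell-tale sets to Angluin (1980). We include the few lines needed from each. The observation that an endpoint of a dyadic interval has a constant tail of digits already underlies the algorithm of Sugiyama et al (2013). Our separating classes, the arguments for them, and the waiting strategy for effective learning are adapted from the same paper. Reliable learning goes back to Blum and Blum (1975) and Minicozzi (1976). For refutable learning, see Mukouchi and Arikawa (1995).

Classes with boundedly many rules are often learned from positive data by way of finite elasticity (Wright 1989; Shinohara 1991). That property fails here even for one generator. Indeed, the point generated by $0^j1$ lies in the intervals coded by $0,00,\dots,0^j$, but not in the one coded by $0^{j+1}$.

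We instead extract a limit from a sequence of systems of bounded size. This is a familiar device in fractal geometry; compare the results of Stachó and Szabó (2008) and D'Aniello and Steele (2016) that attractors form an $F_\sigma$ set. What we add is that dyadic generators either stabilize or collapse to points, and that the collapsing ones can be discarded.

## 3 Formalization of Learning

Fix $d\ge1$, and let $I=[0,1]^d$. Words are formed over the alphabet $A=\{0,1\}^d$, whose zero letter is $\mathbf 0$. For an infinite word $p$ and a finite word $w$, put
$$\rho(p)=\sum_{i\ge0}2^{-(i+1)}p_i,\qquad \rho(w)=\{\rho(wp)\mid p\in A^\omega\}.$$
If $|w|=k$, then $\rho(w)$ is a closed dyadic cube of diameter $\operatorname{diam}(k)=\sqrt d\,2^{-k}$. The map $\varphi_w:\rho(p)\mapsto\rho(wp)$ is the homothety of ratio $2^{-k}$ from $I$ onto $\rho(w)$. It determines $w$, and $\varphi_{vw}=\varphi_v\circ\varphi_w$. For nonempty $w$, its fixed point is the rational point $\rho(w^\omega)$, where $w^\omega=www\cdots$.

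A *hypothesis* is a finite nonempty set $H$ of nonempty words, and $\mathscr H$ is the set of hypotheses. Write $H^k$ for the set of concatenations of $k$ words of $H$. The figure denoted by $H$ is
$$\kappa(H)=\bigcap_{k\ge0}\ \bigcup_{v\in H^k}\rho(v)=\{\rho(u_1u_2\cdots)\mid u_1,u_2,\ldots\in H\}.$$
The second equality is König's lemma, applied to the tuples $(u_1,\dots,u_k)$ whose cubes contain a given point. It gives $\kappa(H)=\bigcup_{u\in H}\varphi_u(\kappa(H))$. Admitting the empty set or the empty word would add no figure, since these yield $\emptyset$ and $I=\kappa(A)$.

For a nonempty set $N$ of positive integers, let
$$\operatorname{Fix}(H)=\{\rho(u^\omega)\mid u\in H\},\qquad \mathscr H_N=\{H\in\mathscr H\mid \#\operatorname{Fix}(H)\in N\}.$$
The number $\#\operatorname{Fix}(H)$ is what Sugiyama et al (2013) call $\#\mathrm{Red}(H)$. In places they count $\#H$ instead, and Remark 4.15 covers that reading.

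An *example* of a figure $K$ is a word $w$, labeled *positive* if $\rho(w)\cap K\neq\emptyset$ and *negative* otherwise. Let $\operatorname{Pos}(K)$ be the set of positive words, and $\operatorname{Pos}_k(K)$ the set of those of length $k$. A hypothesis $H$ is *consistent* with some examples if they are all examples of $\kappa(H)$. It is *correct* for $K$ if $\kappa(H)=K$. Convergence of figures refers to the Hausdorff metric $d_{\mathrm H}$.

We use three elementary properties.

**(P1)** $K\subseteq L$ if and only if $\operatorname{Pos}(K)\subseteq\operatorname{Pos}(L)$. Indeed, a point outside the figure $L$ lies in a small dyadic cube that misses $L$.

**(P2)** If $\operatorname{Pos}_k(K)=\operatorname{Pos}_k(L)$, then $d_{\mathrm H}(K,L)\le\operatorname{diam}(k)$. Indeed, each point of either figure shares a cube of level $k$ with a point of the other.

**(P3)** If $\#\operatorname{Fix}(H)=1$, then $\kappa(H)$ is a singleton, because the common fixed point lies in $\rho(v)$ for all $v\in H^k$ and all $k$. Otherwise $\kappa(H)$ has no isolated point: it has at least two points, and each of its points lies in arbitrarily small copies $\varphi_v(\kappa(H))\subseteq\kappa(H)$.

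**Lemma 3.1 (Finite test)** *The cube $\rho(w)$ meets $\kappa(H)$ if and only if it contains $\rho(vu^\omega)$ for some $v\in H^{|w|}$ and $u\in H$. Hence consistency with a finite set of examples is decidable.*

*Proof* These finitely many points belong to $\kappa(H)$, and their rational coordinates can be computed from $H$ and $w$.

Conversely, write a point of $\rho(w)\cap\kappa(H)$ as $x=\rho(vup)$ with $v\in H^{|w|}$ and $u\in H$. Put $y=\rho(vu^\omega)$, and project to any one coordinate. Since $|v|\ge|w|$, the dyadic interval of $v$ either lies inside that of $w$ or shares just an endpoint with it. In the first case $y$ projects into the interval of $w$. In the second case $x$ projects to that endpoint, so the digits of $up$ in this coordinate are constant, and $y$ has the same projection as $x$. Thus $y\in\rho(w)$. □

**Lemma 3.2 (Existence of consistent hypotheses)** *Given finitely many examples of a figure $K$, the hypothesis $H=\operatorname{Pos}_m(K)$ is consistent with them for all large $m$.*

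*Proof* A positive cube of level at most $m$ contains $\rho(u)$ for some $u\in H$, and hence contains $\rho(u^\omega)\in\kappa(H)$. A negative cube is at positive distance from $K$, whereas every point of $\kappa(H)$ is within $\operatorname{diam}(m)$ of $K$. □

An *informant* for $K$ is a sequence listing all examples of $K$. A *text* lists exactly the positive ones. In both, order and repetitions are arbitrary. A *learner* $\mathbf M$ is a Turing machine that reads such a sequence $\sigma$ and writes an infinite sequence of hypotheses $\mathbf M_\sigma(0),\mathbf M_\sigma(1),\dots$. It may read any finite number of examples between outputs. It *converges* to $H$ if all but finitely many outputs equal $H$.

## 4 Exact Learning of Figures

The criteria are defined below as they are needed. The name of a criterion also denotes the collection of classes of figures learnable under it. The suffixes **Inf** and **Txt** indicate informants and texts.

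```
   FigEx-Inf = FigCons-Inf = FigRelEx-Inf = FigEfEx-Inf
               /                          \
   FigEx-Txt = FigCons-Txt                 |
               |                      FigRefEx-Inf
         FigRelEx-Txt                      |
               \                          /
                      FigRefEx-Txt
                           |
                     FigEfEx-Txt = ∅
```

**Fig. 1** The hierarchy. Collections grow strictly along each upward edge.

**Theorem 4.1 (Learnability hierarchy; Sugiyama et al 2013)** *For every $d\ge1$, the following hold.*

1. *All equalities and strict inclusions in Fig. 1 are valid.*
2. **FigRefEx-Inf** *is incomparable with* **FigEx-Txt** *and with* **FigRelEx-Txt**.
3. *The class $\kappa(\mathscr H)$ belongs to* **FigEx-Inf** *but not to* **FigEx-Txt**.
4. *The class $\kappa(\mathscr H_N)$ belongs to* **FigEx-Txt** *whenever $N$ is finite. It belongs to* **FigRelEx-Txt** *if and only if $N=\{1\}$.*

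### 4.1 Explanatory Learning

**Definition 4.2 (Explanatory learning)** A learner **FigEx-Inf**-learns a class $\mathscr F$ if it converges to a correct hypothesis on every informant for every $K\in\mathscr F$. Here and below, replacing informants by texts gives the **Txt** criterion.

**Theorem 4.3** *A class belongs to* **FigEx-Inf** *if and only if it is contained in $\kappa(\mathscr H)$.*

*Proof* Necessity is immediate. Fix an effective enumeration of $\mathscr H$. After each example, let $\mathbf M_0$ output the first hypothesis consistent with all examples read. By Lemmas 3.1 and 3.2, this search is effective and terminates for every target figure. A correct hypothesis is never rejected, while by (P1) each incorrect one is eventually rejected forever. Hence $\mathbf M_0$ converges to the first correct hypothesis if there is one, and otherwise does not converge. □

The negative results on texts in this section come from a locking sequence.

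**Lemma 4.4 (Locking, cf. Blum and Blum 1975)** *Suppose that $\mathbf M$* **FigEx-Txt**-*learns $\{K\}$. There is a finite $T\subseteq\operatorname{Pos}(K)$ such that every figure $L\subseteq K$ with $T\subseteq\operatorname{Pos}(L)$ has a text on which $\mathbf M$ converges to a hypothesis for $K$.*

*Proof* Let $\tau,\tau'$ range over finite sequences of positive examples of $K$. Write $\mathbf M[\tau]$ for the latest output after $|\tau|$ computation steps on $\tau$, or for a fixed default if there is none.

Some $\tau$ satisfies $\mathbf M[\tau\tau']=\mathbf M[\tau]$ for all $\tau'$. Otherwise we could alternately force a change of output and append the next element of $\operatorname{Pos}(K)$, obtaining a text for $K$ on which $\mathbf M$ does not converge. Since $\tau$ extends to a text for $K$, the hypothesis $\mathbf M[\tau]$ denotes $K$. Let $T$ be the set of words in $\tau$. The required text is $\tau$ followed by any text for $L$. □

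Define
$$K_k=\kappa(\{w\mathbf 0\mid w\in A^k\}),\qquad \mathscr C=\{I,K_0,K_1,\dots\}\subseteq\kappa(\mathscr H).$$
The figure $K_k$ meets every cube of level at most $k$, but it omits the corner $(1,\dots,1)$.

**Corollary 4.5** *Neither $\mathscr C$ nor $\kappa(\mathscr H)$ belongs to* **FigEx-Txt**.

*Proof* Apply Lemma 4.4 with $K=I$ and $L=K_k$, where $k$ bounds the lengths of the words in $T$. □

A bound on the number of fixed points rules out this kind of approximation from inside. The rest of this subsection is needed only for the positive results on $\kappa(\mathscr H_N)$.

**Lemma 4.6 (Limits of bounded hypotheses)** *Suppose that $\#\operatorname{Fix}(G_j)\le n$ for all $j$, and that $\kappa(G_j)$ converges to a figure $K$ without isolated points. Then $K\subseteq\kappa(G_j)$ for some $j$.*

*Proof* We may assume that no word of $G_j$ is a concatenation of shorter words of $G_j$, since deleting such words preserves $\kappa(G_j)$. By compactness of $I^n$ and a diagonal argument, pass to a subsequence such that $\operatorname{Fix}(G_j)$ converges to a finite set $P$, and each word lies either in all but finitely many $G_j$ or in only finitely many. Let $G$ be the set of words of the first kind.

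The set $G$ is finite. Indeed, its words have at most $n$ fixed points. Suppose that $u,v,w\in G$ share a fixed point and $|w|=|v|+r|u|$ for an integer $r\ge0$. Then $\varphi_w$ and $\varphi_{u^rv}$ have the same ratio and fixed point, so $w=u^rv$, and our assumption forces $w=v$. Thus the words sharing a fixed point with $u$ have distinct lengths modulo $|u|$. Being finite, $G$ is contained in $G_j$ for all large $j$.

Let $x\in K\setminus P$, and write $x=\lim_j\varphi_{u_j}(y_j)$ with $u_j\in G_j$ and $y_j\in\kappa(G_j)$. The point $\varphi_{u_j}(y_j)$ is within $\operatorname{diam}(|u_j|)$ of $\operatorname{Fix}(G_j)$. As $x\notin P$, the lengths $|u_j|$ are bounded, so some word $u$ occurs infinitely often among the $u_j$. Then $u\in G$, and $x\in\varphi_u(K)$ because the distance from $y_j$ to $K$ tends to zero.

Since $K\setminus P$ is dense in $K$ and $G$ is finite, we obtain
$$K\subseteq\bigcup_{u\in G}\varphi_u(K).$$
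Iteration gives $K\subseteq\bigcup_{v\in G^k}\rho(v)$ for every $k$. Hence $K\subseteq\kappa(G)\subseteq\kappa(G_j)$ for large $j$. □

**Theorem 4.7 (Finite tell-tale sets)** *From $n$ and a hypothesis $H$, with $K=\kappa(H)$, one can effectively enumerate a finite set $T_n(H)\subseteq\operatorname{Pos}(K)$ such that no hypothesis $G$ with $\#\operatorname{Fix}(G)\le n$ satisfies both $\kappa(G)\subsetneq K$ and $T_n(H)\subseteq\operatorname{Pos}(\kappa(G))$.*

As usual, the enumeration is not required to halt.

*Proof* If $\#\operatorname{Fix}(H)=1$, then $K$ is a singleton and we take $T_n(H)=\emptyset$. Otherwise call $k$ *critical* if some $G$ with $\#\operatorname{Fix}(G)\le n$ satisfies
$$\operatorname{Pos}_k(\kappa(G))=\operatorname{Pos}_k(K),\qquad \operatorname{Pos}_{k+1}(\kappa(G))\not\supseteq\operatorname{Pos}_{k+1}(K).$$
The critical levels can be enumerated by Lemma 3.1. If there were infinitely many, the figures of their witnesses would converge to $K$ by (P2), and none would contain $K$. This contradicts (P3) and Lemma 4.6.

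Let $T_n(H)$ be the union of the sets $\operatorname{Pos}_{k+1}(K)$ over all critical $k$. Suppose that $\#\operatorname{Fix}(G)\le n$ and $\kappa(G)\subsetneq K$. The two figures agree at level $0$, so by (P1) they first differ at some level $k+1$. Then $k$ is critical, and $T_n(H)\not\subseteq\operatorname{Pos}(\kappa(G))$. □

**Corollary 4.8** *If $N$ is finite, then $\kappa(\mathscr H_N)$ belongs to* **FigEx-Txt**.

*Proof* We use the learner of Angluin (1980). Put $n=\max N$, and enumerate $\mathscr H_N$ effectively and without repetition as $H_0,H_1,\dots$. After $t$ examples, say that $H_i$ *passes* if it is consistent with them and they include every word of $T_n(H_i)$ enumerated within $t$ steps. Output the first of $H_0,\dots,H_t$ that passes, or $H_t$ if none does.

Let the target be $K\in\kappa(\mathscr H_N)$. A correct $H_i$ passes for all large $t$. If $K\not\subseteq\kappa(H_i)$, then $H_i$ becomes inconsistent by (P1). If $K\subsetneq\kappa(H_i)$, then some word of $T_n(H_i)$ never appears in the text. So each incorrect $H_i$ fails for all large $t$, and the learner converges to the first correct one. □

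### 4.2 Consistent Learning

**Definition 4.9 (Consistent learning)** **FigCons-Inf**-learning is **FigEx-Inf**-learning in which, for targets in the class, each output is consistent with the examples read before it.

**Theorem 4.10** **FigCons-Inf** = **FigEx-Inf** *and* **FigCons-Txt** = **FigEx-Txt**.

*Proof* The learner $\mathbf M_0$ is consistent. Given a learner from texts, use Lemma 3.1 to replace each inconsistent output by $A$, which is consistent with all positive examples. Correct outputs are never replaced. □

### 4.3 Reliable and Refutable Learning

The next two criteria also constrain the learner on targets outside the class.

**Definition 4.11 (Reliable learning)** **FigRelEx-Inf**-learning is **FigEx-Inf**-learning by a learner that never converges to an incorrect hypothesis, whichever figure is presented.

**Definition 4.12 (Refutable learning)** **FigRefEx-Inf**-learning of $\mathscr F$ is **FigEx-Inf**-learning with an extra output symbol $\triangle$. For targets in $\mathscr F$, this symbol is never written. For every other figure it is eventually written, and all later outputs are $\triangle$.

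Let $\mathscr S=\kappa(\mathscr H_{\{1\}})$. By (P3), this is the class of singletons in $\kappa(\mathscr H)$.

**Theorem 4.13** **FigRelEx-Inf** = **FigEx-Inf**. *A class belongs to* **FigRelEx-Txt** *if and only if it is contained in $\mathscr S$.*

*Proof* The proof of Theorem 4.3 shows that $\mathbf M_0$ is reliable.

For $N=\{1\}$, the learner of Corollary 4.8 is reliable too. If it converges to $H_i$ on a text for any figure $K$, then $H_i$ passes for all large $t$. Hence $K\subseteq\kappa(H_i)$, and equality holds because $\kappa(H_i)$ is a singleton.

Conversely, suppose that $\mathbf M$ learns a figure $K\notin\mathscr S$ from texts. By (P3), $K$ is infinite. Take $T$ from Lemma 4.4, and choose a finite nonempty $L\subseteq K$ that meets $\rho(w)$ for every $w\in T$. On some text for $L$, the learner converges to a hypothesis for $K\neq L$, so it is not reliable. □

**Corollary 4.14** *The class $\kappa(\mathscr H_N)$ belongs to* **FigRelEx-Txt** *if and only if $N=\{1\}$.*

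*Proof* Any $n$ distinct nonempty words of equal length have $n$ distinct fixed points. For $n\ge2$, their figure is not a singleton. □

*Remark 4.15* Corollaries 4.8 and 4.14 also hold if $\mathscr H_N$ is defined by $\#H\in N$. The resulting class is contained in our $\kappa(\mathscr H_{\{1,\dots,\max N\}})$ when $N$ is finite, and the hypotheses in the last proof have exactly $n$ words.

**Theorem 4.16** *Let $O=\kappa(\{\mathbf 0\})$ be the singleton of the origin. Then $\{O\}\in$* **FigRefEx-Txt**, *$\mathscr C\in$* **FigRefEx-Inf**, *and $\mathscr S\notin$* **FigRefEx-Inf**.

*Proof* For $\{O\}$, output $\{\mathbf 0\}$ while it is consistent, and $\triangle$ afterwards. Every other figure has a positive cube that misses the origin.

For $\mathscr C$, output $A$ until a negative example $w$ appears. This happens exactly when the target is not $I$, and it leaves only the finitely many candidates $K_k$ with $k<|w|$. From then on, output the defining hypothesis of the first consistent candidate, or $\triangle$ if there is none. By (P1), each incorrect candidate is eventually eliminated.

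For $\mathscr S$, take $x\in I$ with all coordinates irrational, so that $\{x\}\notin\mathscr S$. A refuting learner must write $\triangle$ after reading some finite part of an informant for $\{x\}$. For large $m$, the hypothesis $\operatorname{Pos}_m(\{x\})$ is consistent with that part by Lemma 3.2, and it consists of a single word. The same part therefore begins an informant for a member of $\mathscr S$, on which $\triangle$ is forbidden. □

## 5 Effective Learning of Figures

The last criterion prescribes the error of every output.

**Definition 5.1 (Effective learning)** **FigEfEx-Inf**-learning is **FigEx-Inf**-learning by a learner $\mathbf M$ such that
$$d_{\mathrm H}\bigl(K,\kappa(\mathbf M_\sigma(i))\bigr)\le2^{-i}$$
for every figure $K$, whether or not it is in the class, every informant $\sigma$ for $K$, and every $i$.

**Theorem 5.2** **FigEfEx-Inf** = **FigEx-Inf** *and* **FigEfEx-Txt** $=\emptyset$.

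*Proof* Simulate $\mathbf M_0$. As output number $i$, write its current hypothesis once all words of length at most $i+d$ have been presented. By consistency and (P2), the error is at most $\operatorname{diam}(i+d)\le2^{-i}$. The number of examples read tends to infinity with $i$, so convergence is preserved.

Now suppose that a learner meets the error bound on texts. On a text for $O$, it writes output number $2$, say $H$, after finitely many examples. These examples also begin a text for $I$. Therefore
$$1\le d_{\mathrm H}(O,I)\le d_{\mathrm H}(O,\kappa(H))+d_{\mathrm H}(\kappa(H),I)\le\tfrac12,$$
a contradiction. □

*Proof of Theorem 4.1* Parts 3 and 4 are Theorem 4.3 and Corollaries 4.5, 4.8 and 4.14. The equalities in Fig. 1 are given by Theorems 4.10, 4.13 and 5.2.

For the inclusions, reliable and refuting learners are explanatory by definition. A learner from texts works on informants by skipping the negative examples. A refuting learner becomes reliable when $\triangle$ in position $i$ is replaced by $\{\mathbf 0^{i+1}\}$, since it then converges on no target outside the class.

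Together with these inclusions, the following four classes give every strictness and incomparability assertion.

| Class | Belongs to | Does not belong to | Reason |
|---|---|---|---|
| $\{O\}$ | **FigRefEx-Txt** | **FigEfEx-Txt** | Theorems 4.16 and 5.2 |
| $\mathscr S$ | **FigRelEx-Txt** | **FigRefEx-Inf** | Theorems 4.13 and 4.16 |
| $\{I\}$ | **FigEx-Txt** | **FigRelEx-Txt** | Constant learner; Theorem 4.13 |
| $\mathscr C$ | **FigRefEx-Inf** | **FigEx-Txt** | Theorem 4.16; Corollary 4.5 |

This proves parts 1 and 2. □

## 6 Conclusion

We have derived the full learnability hierarchy for figures from classical learning arguments and a small amount of geometry. Replacing the tail of a code by a periodic one makes consistency decidable. The absence of isolated points allows collapsing generators to be discarded, which yields finite tell-tale sets. The second argument bounds only the number of fixed points, so it also covers hypotheses with arbitrarily many words, as the original definition of $\mathscr H_N$ requires.
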